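\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sn}[1]{\|#1\|_{\mathrm{sp}}}

\begin{document}
\title[Second-Order Validity of the Causal Bootstrap]{Second-Order Validity of the Causal Bootstrap under Arbitrary Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The causal bootstrap of Imbens and Menzel gives asymptotically conservative confidence intervals for the average treatment effect in a finite population. Existing results on its higher-order accuracy assume that the potential outcomes are coupled isotonically, or nearly so, which cannot be checked from data. We bound its coverage error for every coupling and every sample size, without assuming that the variance bound is differentiable. Uniformly over couplings, undercoverage is $O(1/n)$ when outcomes are bounded and one marginal distribution is regular, and $o(n^{-1/2})$ under much weaker conditions. When only fourth moments are bounded, the worst-case undercoverage is of exact order $\sqrt{\log n/n}$.
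\end{abstract}
\maketitle

\section{Introduction}

The causal bootstrap, proposed by Imbens and Menzel (2018, 2021), is a resampling method for randomized experiments. It fills in the missing potential outcomes by matching ranks across treatment arms, and then repeats the experiment on the imputed population. Rank matching, also called the isotone coupling, maximizes the variance of the difference in means. The main result of Imbens and Menzel (2018, Corollary 5.1) is that, with four moments, the resulting interval has at least nominal coverage in the limit, whatever the true coupling.

The Gaussian interval based on the variance bound of Aronow, Green and Lee (2014) has the same property. The case for resampling therefore rests on higher-order accuracy. So far this has been established only when the true coupling is isotone or within $o(n^{-1/2})$ of it, although the coupling is the feature of the population that the experiment does not identify.

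This paper removes that restriction. Let $\delta\in[0,1]$ be the relative gap between the variance bound and the true variance. For a completely randomized experiment on $n$ units, in which each arm contains a non-vanishing share of the population, we prove that
\begin{equation}\label{main}
c\,\delta-Cr_n\;\le\;\PP\bigl(\tau\in CI(1-\alpha)\bigr)-(1-\alpha)\;\le\;C(\delta+r_n).
\end{equation}
The term $r_n$ is explicit and depends on the potential outcomes only through their \emph{marginal} distributions. It is $O(1/n)$ for bounded outcomes with one regular marginal. With four moments it is always $O(\sqrt{\log n/n})$, and we show that this rate of undercoverage is attained.

The reason that the coupling does no harm is the following. By imposing the wrong coupling, the bootstrap gets the $n^{-1/2}$ term of the Edgeworth expansion wrong. We show that the error in the coefficient of that term is $O(\sqrt\delta)$. The same mistake raises coverage by a multiple of $\delta$ through the variance, and $c\delta-C\sqrt{\delta/n}$ is never below $-C^2/(4cn)$. A similar comparison handles lattice effects that the unknown coupling may create.

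\subsection{Notation}
The population consists of $N$ units with fixed potential outcomes $Y_i(0),Y_i(1)$. We write $\av{a}$ for the population average of a variable $a$, and $v(a):=\av{|a-\av a|^2}$ for its variance. The joint c.d.f.\ is $F_{01}$, with marginals $F_w$ and left-continuous quantile functions $Q_w$, $w=0,1$. The isotone coupling is $F_{01}^{iso}(x,y):=\min\{F_0(x),F_1(y)\}$, and $\av{\cdot}_{iso}$ is the average under it.

The control group $I_0$ and the treatment group $I_1$ are disjoint sets of units of fixed sizes $n_0,n_1$, chosen uniformly at random. Each unit thus receives a \emph{label}: control, treated or unsampled. We set $n:=n_0+n_1$, $p_w:=n_w/n$ and $q:=n/N$. The empirical c.d.f.\ of $Y_i(w)$, $i\in I_w$, is $\hat F_w$, with quantile function $\hat Q_w$. The standard normal c.d.f., density and quantiles are $\Phi$, $\phi$ and $z_\beta$.

\section{The Variance Bound for the Average Treatment Effect}\label{sec:bound}

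The estimand is $\tau:=\av{Y(1)-Y(0)}$, and $\hat\tau$ is the difference in means between the two arms.

\subsection{The True Variance and the Least Favorable Coupling}
Neyman's variance formula can be written as $n\var(\hat\tau)=\frac N{N-1}\sigma^2(F_{01})$, where
\begin{equation}\label{var}
\sigma^2(F_{01}):=\sum_{w=0,1}(p_w^{-1}-q)\,v(Y(w))+2q\cov_{F_{01}}(Y(0),Y(1)).
\end{equation}
Given the marginals, its maximum is $\sigma^2=\sigma^2(F_0,F_1):=\sigma^2(F_{01}^{iso})$. We define the variance gap and the standardized moments by
\[
\delta:=1-\frac{\sigma^2(F_{01})}{\sigma^2},\qquad
\mu_k:=\sigma^{-k}\sum_w\av{|Y(w)-\av{Y(w)}|^k}.
\]

\begin{ass}\label{ass}\textbf{(Design and Moments)} For constants $\varepsilon>0$ and $M<\infty$, we have $n_0,n_1\ge\varepsilon N$, $\sigma>0$ and $\mu_4\le M$.
\end{ass}

The assumption is maintained throughout. It includes the case $n=N$. It excludes a vanishing sampling fraction, for which the coupling drops out of (\ref{var}) in the limit. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. The positive constants $c,C$ depend only on $\varepsilon$, $M$ and parameters that a statement treats as fixed.

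\subsection{Regularity of the Marginal Distributions}
Two features of the marginals matter beyond their moments. The first is the degree to which $\sigma^2(F_0,F_1)$ is nonlinear at the scale of the sampling error. Let $B_w:=F_w(1-F_w)$, $\Omega_w:=\{y:B_w(y)>0\}$ and $\Omega:=\Omega_0\times\Omega_1$. For $(x,y)\in\Omega$ put
\[
d:=F_0(x)-F_1(y),\qquad s^2:=\frac{B_0(x)+B_1(y)}n,\qquad K:=\frac{s^3}{s^2+d^2},
\]
and define
\[
\rho_n:=\sigma^{-2}\iint_\Omega K(x,y)\,dx\,dy .
\]
This quantity is large when both distributions have a gap in their support at the same quantile.

The second feature is the distance from a lattice. For $0<\eta\le1$ and $\Lambda>0$, call a population variable $U$ \emph{$(\eta,\Lambda)$-smooth} if
\[
v(e^{\ii tU})=1-|\av{e^{\ii tU}}|^2\ge\eta\min\{1,t^2\}\qquad\text{for all }|t|\le\Lambda .
\]
Let $U^{iso}$ be $\sigma^{-1}(Y(0)/p_0+Y(1)/p_1)$ under the isotone coupling, and define
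\[
\ell_n:=\inf\Bigl\{\frac1{\Lambda\sqrt n}+\frac1{\eta n}:\ U^{iso}\text{ is $(\eta,\Lambda)$-smooth}\Bigr\},
\qquad
r_n:=\rho_n+\ell_n+\frac{\sqrt{\mu_6}}n .
\]
Note that $r_n\ge\ell_n\ge1/n$. No bound on $\mu_6$ is assumed.

These quantities, and the coverage probabilities studied below, do not change when we shift either potential outcome or multiply both by the same positive number. We call a population \emph{standardized} if $\av{Y(0)}=\av{Y(1)}=0$ and $\sigma=1$.

\begin{prp}\label{rates}\textbf{(Size of the Error Term)} In (i)--(iii), let the population be standardized.
\begin{enumerate}
\item[(i)] We always have $r_n\lesssim\sqrt{\log n/n}$. If $\mu_k\le M$ for a fixed $k>4$, then $r_n\lesssim n^{-1/2}$.
\item[(ii)] Consider a sequence of populations with $\mu_k\le M$ for a fixed $k>4$, along which $p_1$ converges and $F_0,F_1$ converge weakly. If the two limiting quantile functions have no common jump in $(0,1)$ and the limit law of $U^{iso}$ is non-lattice, then $r_n=o(n^{-1/2})$.
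\item[(iii)] Suppose that all $|Y_i(w)|\le M$ and that, for one of the two arms and $h=n^{-1/2}$,
\begin{equation}\label{spacing}
h/M\le Q_w(u+h)-Q_w(u)\le Mh\qquad\text{for all }0<u\le1-h .
\end{equation}
Then $r_n\lesssim1/n$.
\item[(iv)] Let the population consist of i.i.d.\ draws from a fixed bivariate law. If that law has bounded support, and one marginal is supported on an interval with a density bounded away from zero and infinity, then $r_n=O(1/n)$ almost surely. If one marginal has a log-concave density and the other has exponentially decaying tails, then $r_n=O((\log n)^2/n)$ almost surely.
\end{enumerate}
\end{prp}

Both conditions on the limits in (ii) hold if one limiting marginal is a continuous distribution whose support is an interval. In (iii) and (iv) the other arm may be discrete or degenerate.

\subsection{Related Literature}
The sharp variance bound is due to Robins (1988) for binary outcomes and to Aronow, Green and Lee (2014) in general. Imbens and Menzel (2021) obtain a refinement for the causal bootstrap when the true coupling is isotone and the functionals involved are smooth. The closest result to ours is Theorem 4 of Yu, Zhu and Liu (2024), which shows that the bootstrap distribution of the $t$-ratio is accurate to $o_P(n^{-1/2})$. It assumes bounded non-lattice outcomes, three Fr\'echet derivatives of the variance functional, and a joint distribution within $o(n^{-1/2})$ of the isotone one.

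Some restriction on the coupling is needed for the two distributions to be that close. Our point is that none is needed to control undercoverage. Both papers also treat designs that we do not consider, as do Brennan et al.\ (2025), who compute least favorable couplings numerically.

Edgeworth expansions for sampling without replacement and for permutation statistics were given by Babu and Singh (1985), Schneller (1989) and Bloznelis (2003), among others. We prove a version with the uniformity that we need. The proof uses random transpositions, as in Stein's method (Bolthausen, 1984), and identities for the characteristic function in the spirit of Roos (2020). Controlling a nonlinear remainder by a concentration inequality follows the strategy of Chen and Shao (2007). The comparison of couplings rests on Hoeffding's covariance identity; see Cambanis, Simons and Stout (1976).

The variance bound involves an optimal transport cost. Such costs are in general only directionally differentiable (Hundrieser et al., 2022), and the bootstrap is known to fail for functionals of that kind (D\"umbgen, 1993; Fang and Santos, 2019). Here the failure affects only the standard error, and Theorem \ref{sharp} quantifies its effect on coverage. The tail integral behind the logarithm in Proposition \ref{rates}(i) is familiar from bounds for empirical Wasserstein distances (Bobkov and Ledoux, 2019).

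\section{Bootstrap Procedure}

The statistic to be bootstrapped is $T:=\sqrt n(\hat\tau-\tau)/\hat\sigma$, where $\hat\sigma:=\sigma(\hat F_0,\hat F_1)$. We set $T:=0$ if $\hat\sigma=0$.

\subsection{Generating the Empirical Population}
Fix a grid $u_1,\dots,u_N\in(0,1]$ whose empirical c.d.f.\ is uniformly within $2/\min\{n_0,n_1\}$ of the uniform c.d.f. The empirical population is
\[
(\tilde Y_i(0),\tilde Y_i(1)):=(\hat Q_0(u_i),\hat Q_1(u_i)),\qquad i=1,\dots,N .
\]
This covers $u_i=i/N$. It also covers the scheme of Imbens and Menzel, which replicates each observation and imputes at its within-arm rank, provided tied observations are given distinct ranks. A tilde marks quantities computed from this population. Its coupling is isotone, and $\sup|\tilde F_w-\hat F_w|\lesssim1/N$.

\subsection{Resampling and Confidence Intervals}
Apply the actual design, with the same $n_0$ and $n_1$, to the empirical population, and compute $T^*:=\sqrt n(\hat\tau^*-\tilde\tau)/\hat\sigma^*$. Imbens and Menzel (2018) describe Bernoulli assignment and centering at $\hat\tau$. We use fixed arm sizes and center at $\tilde\tau$, as Yu, Zhu and Liu (2024) do, so that $T^*$ is exactly the statistic $T$ of the empirical population.

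Let $\hat c(\beta)$ be the $\beta$-quantile of $T^*$ given the data. The equal-tailed interval is
\[
CI(1-\alpha):=\bigl[\hat\tau-n^{-1/2}\hat\sigma\,\hat c(1-\alpha/2),\ \hat\tau-n^{-1/2}\hat\sigma\,\hat c(\alpha/2)\bigr].
\]

\section{Large Sample Theory}\label{sec:theory}

We first expand the randomization distribution and the bootstrap critical values, and then combine the two. All proofs are in the appendix.

\subsection{Randomization Distribution}
The expansion involves the polynomial
\[
P(x):=\tfrac12\lambda x^2-\tfrac16\gamma(x^2-1).
\]
The coefficients $\lambda$ and $\gamma$, defined in (\ref{coef}), are bounded and are computed under the isotone coupling. They depend only on the marginals and the design.

\begin{thm}\label{rand}\textbf{(Randomization Expansion)} There is $\delta_0\in(0,1/4)$, depending only on $\varepsilon$ and $M$, such that for $\delta\le\delta_0$ and $x$ in a fixed bounded set,
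\[
\Bigl|\PP(T\le x)-\Phi\Bigl(\frac x{\sqrt{1-\delta}}\Bigr)-\frac{P(x)\phi(x)}{\sqrt n}\Bigr|\lesssim\rho_n+\ell_n+\sqrt{\delta\ell_n}.
\]
\end{thm}

The $n^{-1/2}$ term does not vanish in general. If $n=N$, $n_0=n_1$ and $Y(0)\equiv0$, then $\gamma=0$ and $\lambda$ is the skewness of $Y(1)$. One-sided Gaussian intervals can therefore undercover by a multiple of $n^{-1/2}$ even when $r_n\lesssim1/n$.

\subsection{Bootstrap Critical Values}
The next result holds for every value of $\delta$.

\begin{thm}\label{boot}\textbf{(Bootstrap Expansion)} There is an event $\mathcal A$ with $\PP(\mathcal A^c)\lesssim1/n$ such that, for $\beta$ in a fixed compact subset of $(0,1)$,
\[
\E\Bigl[\bigl|\hat c(\beta)-z_\beta+n^{-1/2}P(z_\beta)\bigr|\,\one_{\mathcal A}\Bigr]\lesssim r_n .
\]
\end{thm}

\subsection{Coverage of Confidence Intervals}
We can now state the main result.

\begin{thm}\label{cover}\textbf{(Coverage under an Arbitrary Coupling)} Suppose Assumption \ref{ass} holds, and let $\alpha$ lie in a fixed compact subset of $(0,1/2)$. Let $\Pi$ be either of the one-sided coverage probabilities $\PP(T\le\hat c(1-\alpha))$ and $\PP(T\ge\hat c(\alpha))$. Then
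\begin{equation}\label{onesided}
c\,\delta-Cr_n\le\Pi-(1-\alpha)\le C(\delta+r_n),
\end{equation}
and the two-sided interval satisfies (\ref{main}). If $\delta\le\delta_0$, then more precisely
\begin{equation}\label{precise}
\Bigl|\Pi-\Phi\Bigl(\frac{z_{1-\alpha}}{\sqrt{1-\delta}}\Bigr)\Bigr|\lesssim r_n+\sqrt{\delta r_n}.
\end{equation}
\end{thm}

Thus coverage is at least nominal once $\delta$ exceeds a constant multiple of $r_n$. For smaller $\delta$ it is within $O(r_n)$ of nominal. Since Assumption \ref{ass} and $r_n$ do not involve the coupling, we obtain the following.

\begin{cor}\label{uniform}\textbf{(Uniform Second-Order Validity)} With the minimum taken over all populations of size $N$ that have marginals $F_0$ and $F_1$,
\[
\Bigl|\min_{F_{01}}\PP_{F_{01}}\bigl(\tau\in CI(1-\alpha)\bigr)-(1-\alpha)\Bigr|\lesssim r_n .
\]
The same holds for the one-sided intervals. The right side is always $O(\sqrt{\log n/n})$. It is $o(n^{-1/2})$ under the conditions of Proposition \ref{rates}(ii), and $O(1/n)$ under those of Proposition \ref{rates}(iii).
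\end{cor}

\subsection{Sharpness}
Neither the logarithm nor the term $\rho_n$ can be removed, even when the treatment has no effect. Let $n=N$ be even, $n_0=n_1$ and $u_i=i/N$. For an integer $J$, define
\begin{equation}\label{example}
Y_i(0)=Y_i(1)=y_i:=\frac in+\sum_{j=J+1}^{2J}l_j\one\{i>n-k_j\},\qquad l_j:=(2^j/J)^{1/4},\quad k_j:=\lfloor2^{-j}n\rfloor .
\end{equation}

\begin{thm}\label{sharp}\textbf{(Worst-Case Undercoverage)} Fix $\alpha\in(0,1/2)$. There are $J_0$ and $c>0$, depending only on $\alpha$, such that for $J_0\le J\le\frac18\log_2n$ the population (\ref{example}) satisfies Assumption \ref{ass} with an absolute constant $M$, and
\[
\PP\bigl(\tau\in CI(1-\alpha)\bigr)\le1-\alpha-c\sqrt{J/n}.
\]
Hence, for this design and any sufficiently large $M$, the largest undercoverage among populations with $\mu_4\le M$ is of exact order $\sqrt{\log n/n}$.
\end{thm}

For fixed $J=J_0$, the outcomes in (\ref{example}) are bounded, and their distribution converges to a uniform law on a finite union of intervals. Undercoverage is nevertheless of order $n^{-1/2}$. Boundedness, an absolutely continuous limit and an exactly isotone coupling therefore do not suffice for a refinement. In particular, the condition on common jumps in Proposition \ref{rates}(ii) cannot be dropped.

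\appendix

\section{Randomization Distribution of Linear Statistics}

In the appendices the population is standardized unless we say otherwise. We may take $n$ larger than a constant, since the upper bounds are otherwise trivial. We use repeatedly that $n\asymp N$, and that $\av{a^4}\lesssim1$ implies $\max|a|\lesssim n^{1/4}$. Since $p_w^{-1}-q\ge\varepsilon$ and isotone covariances are nonnegative, any pair of marginals satisfies
\begin{equation}\label{scale}
\sigma^2(F_0,F_1)\asymp v(Y(0))+v(Y(1)).
\end{equation}

Remainders are measured in a norm that is stronger than the $L^1$ norm. For a function $X$ of the labels, define the \emph{split norm}
\[
\sn X:=\max_{(A,B)}\ \inf\{\E X_A+\E X_B:\ |X|\le X_A+X_B\}.
\]
The maximum is over partitions of the units into two sets. The infimum is over $X_A\ge0$ depending only on the labels in $A$ and $X_B\ge0$ depending only on the labels in $B$. This norm is subadditive and monotone in $|X|$, with $\sn1=1$ and $\E|X|\le\sn X$.

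Let $Z_w(h)$ be the mean of a population variable $h$ over $I_w$, minus $\av h$. A function $h$ on the real line is identified here with $h(Y(w))$. The usual covariance formula is
\begin{equation}\label{covZ}
n\cov(Z_w(h),Z_{w'}(h'))=\tfrac N{N-1}\bigl(p_w^{-1}\one\{w=w'\}-q\bigr)\bigl(\av{hh'}-\av h\av{h'}\bigr).
\end{equation}

\begin{lem}\label{mom} For each fixed integer $k\ge1$, $\sn{Z_w(h)^k}\lesssim(v(h)/n)^{k/2}$.
\end{lem}

\begin{proof}
Center $h$ and write $Z_w(h)=Z_w(h\one_A)+Z_w(h\one_B)$. The first term depends only on the labels in $A$, and the second only on those in $B$. Convex moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). For $k\ge2$, Rosenthal's inequality therefore gives
\[
\E|Z_w(h\one_A)|^k\lesssim(\av{h^2}/n)^{k/2}+\av{|h|^k}/n^{k-1}.
\]
Now use $\av{|h|^k}\le N^{k/2-1}\av{h^2}^{k/2}$. For $k=1$, apply the Cauchy--Schwarz inequality to each of the two terms.
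\end{proof}

If $\av{U^4}\lesssim1$ and $v(U)\gtrsim1$, then $1-\cos x\ge x^2/2-x^4/24$ gives a constant $c_1\in(0,1)$ with
\begin{equation}\label{smallt}
v(e^{\ii tU})\ge c_1t^2\qquad\text{for }|t|\le c_1 .
\end{equation}
Such a $U$ is $(c_1,c_1)$-smooth. To show that it is $(c\eta,\Lambda)$-smooth, it suffices to check that $v(e^{\ii tU})\gtrsim\eta$ for $c_1\le|t|\le\Lambda$.

For a pair $a=(a_0,a_1)$ of population variables, let
\[
S(a):=\sqrt n\,\{Z_1(a_1)-Z_0(a_0)\},\qquad U(a):=a_0/p_0+a_1/p_1 .
\]
List the $N$ labels in a fixed order. Put $e_1(j):=p_1^{-1}\one\{\text{label $j$ is treated}\}-q$ and $e_0(j):=q-p_0^{-1}\one\{\text{label $j$ is control}\}$. Then $S(a)=\sum_ic_{i\pi(i)}$ for a uniform random permutation $\pi$, where
\[
c_{ij}:=n^{-1/2}\sum_w(a_w(i)-\av{a_w})\,e_w(j)
\]
has zero row and column sums. The variance of $S(a)$ is $V=(N-1)^{-1}\sum c_{ij}^2$. The number $\gamma(a):=\sqrt n\,N^{-1}\sum c_{ij}^3$ is a linear combination of the third central moments of $(a_0,a_1)$. Its coefficients are bounded and depend only on the design.

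\begin{lem}\label{linear} Suppose that $\av{a_0^4+a_1^4}\lesssim1$.

(a) For bounded $t$, $\E e^{\ii tS(a)}=e^{-Vt^2/2}+O(n^{-1/2})$.

(b) Suppose also that $V\gtrsim1$, $v(U(a))\gtrsim1$, and $U(a)$ is $(\eta,\Lambda)$-smooth with $\eta\gtrsim n^{-1/2}$ and $\Lambda\lesssim\eta\sqrt n$. Then for every real $y$ and every function $\Delta$ of the labels,
\[
\Bigl|\PP(S(a)\le y+\Delta)-\Phi\Bigl(\frac y{\sqrt V}\Bigr)+\frac{\gamma(a)}{6\sqrt n\,V^{3/2}}\Bigl(\frac{y^2}V-1\Bigr)\phi\Bigl(\frac y{\sqrt V}\Bigr)\Bigr|\lesssim\sn\Delta+\frac1{\Lambda\sqrt n}.
\]
The same holds for $\PP(S(a)<y+\Delta)$.
\end{lem}

\begin{proof}
Write $S=S(a)$, $U=U(a)$ and $f(t)=\E e^{\ii tS}$.

\emph{Step 1: a differential equation.} For sets $A$ of rows and $B$ of columns of equal size, let $f_{A,B}$ be the characteristic function of the permutation sum with these rows and columns deleted. Put
\[
\theta(t):=\max_{|A|=|B|\le4}|f_{A,B}(t)|,\qquad \nu_i:=N^{-1/2}(1+|a_0(i)|+|a_1(i)|),\qquad\nu_A:=\sum_{i\in A}\nu_i .
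\]
Then $|c_{ij}|\lesssim\nu_i$ and $\sum_i\nu_i^k\lesssim N^{1-k/2}$ for $k\le4$. Write $A+i$ for $A\cup\{i\}$. Let $i\notin A$, $j\notin B$ and $m=N-|A|$. Conditioning on the column of row $i$, and then on the row of column $j$ or $l$, gives
\begin{multline}\label{minor}
f_{A,B}-f_{A+i,B+j}=\frac1m\sum_{l\notin B}(e^{\ii tc_{il}}-1)f_{A+i,B+l}\\
+\frac1{m(m-1)}\sum_{l\notin B+j}\ \sum_{k\notin A+i}(e^{\ii tc_{kj}}-e^{\ii tc_{kl}})f_{A+i+k,B+j+l}.
\end{multline}
For $|A|\le2$ the right side is $O(|t|\nu_i\theta)$. Hence $|f_{A,B}-f|\lesssim|t|\nu_A\theta$ for $|A|\le3$.

For $|A|\le1$, use this bound to replace each characteristic function on the right of (\ref{minor}) by $f$, and linearize the exponentials. The error is $O(t^2\nu_{A+i}^2\theta)$. Because rows and columns sum to zero, the linear terms are $O(|t|\nu_{A+i}\theta/N)$. Therefore
\begin{equation}\label{minor2}
|f_{A,B}-f|\lesssim(|t|+t^2)\nu_A^2\theta\qquad\text{for }|A|\le2 .
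\end{equation}

Let $\xi:=c_{ij}+c_{kl}$ and $\xi':=c_{il}+c_{kj}$. Summing $\xi-\xi'$ over $i\ne k$, with $j=\pi(i)$ and $l=\pi(k)$, gives $2NS$. After symmetrizing in $j$ and $l$ we obtain
\[
f'(t)=\frac{\ii}{4N^2(N-1)}\sum_{i\ne k,\ j\ne l}(\xi-\xi')(e^{\ii t\xi}-e^{\ii t\xi'})f_{\{i,k\},\{j,l\}}(t).
\]
The difference $\xi-\xi'$ vanishes if $i=k$ or $j=l$. Summing over all indices and using the zero row and column sums,
\[
\sum(\xi-\xi')^2=4N^2\sum c_{ij}^2,\qquad\sum(\xi-\xi')^2(\xi+\xi')=4N^2\sum c_{ij}^3 .
\]
Now apply (\ref{minor2}), expand the exponentials to second order, and use $\sum\nu_i^4\lesssim1/n$. With $\kappa:=(N-1)^{-1}\sum c_{ij}^3=\gamma(a)/\sqrt n+O(n^{-3/2})$, this yields
\[
f'(t)=-(Vt+\ii\kappa t^2/2)f(t)+O\bigl(n^{-1}(t^2+|t|^3)\theta(t)\bigr).
\]
By variation of constants,
\begin{equation}\label{ode}
\bigl|f(t)-e^{-Vt^2/2-\ii\kappa t^3/6}\bigr|\lesssim\frac1n\int_0^{|t|}e^{-V(t^2-u^2)/2}(u^2+u^3)\theta(u)\,du .
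\end{equation}
Since $\theta\le1$, part (a) follows.

\emph{Step 2: decay of conditional characteristic functions.} Condition on the labels outside a set $B$ of units, and suppose that $B$ contains at least $\varepsilon N/4$ treated units and at least $\varepsilon N/4$ controls. With $v_B$ the variance within $B$, we claim that the conditional characteristic function of $S$ has modulus at most
\begin{equation}\label{decay}
\exp\{-cn\,v_B(e^{\ii tU/\sqrt n})\}.
\end{equation}
The average of $X_{ik}:=\sin^2(t(U_i-U_k)/(2\sqrt n))$ over pairs in $B$ is at least $\frac12v_B(e^{\ii tU/\sqrt n})$. So we can choose $\lfloor\varepsilon N/16\rfloor$ disjoint pairs in $B$ with at least this average.

Call a pair mixed if it has one treated and one control unit. Exchanging the labels of a mixed pair changes $S$ by $\pm(U_i-U_k)/\sqrt n$. Averaging over these exchanges bounds the modulus by the expectation of $\prod_{\text{mixed}}(1-X_{ik}/2)$. If the pairs are revealed one at a time, each is mixed with conditional probability at least $c$. This proves (\ref{decay}).

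We use the claim in two cases. First, if $B$ omits at most four units, then $Nv(\zeta)\le Nv_B(\zeta)+16$ whenever $|\zeta|=1$. Second, sort the units by $U$ and let $B$ consist of the odd positions, or of the even positions. For $\zeta=e^{\ii uU}$,
\[
v(\zeta)\lesssim v_B(\zeta)+\frac1N\sum_i|\zeta_{i+1}-\zeta_i|^2\lesssim v_B(\zeta)+\min\{u^2n^{-1/2},|u|n^{-3/4}\},
\]
because the range of $U$ is $O(n^{1/4})$. The last term is $o(v(\zeta))$ for $|u|\le c_1$ by (\ref{smallt}), and for $c_1\le|u|\le\Lambda$ because $\Lambda\lesssim\eta\sqrt n$. In both cases, therefore, (\ref{decay}) is at most
\begin{equation}\label{decay2}
Ce^{-ct^2}\ \text{ for }|t|\le c_1\sqrt n,\qquad Ce^{-c\sqrt n}\ \text{ for }c_1\sqrt n\le|t|\le\Lambda\sqrt n .
\end{equation}
The first case shows that (\ref{decay2}) bounds $\theta$.

\emph{Step 3: inversion.} Let $t_0:=\Lambda\sqrt n\lesssim n$. Esseen's smoothing and concentration inequalities (Petrov, 1995, Chapters 1 and 5) state that
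\[
\sup|F-G|\lesssim\int_{-t_0}^{t_0}\frac{|f-g|}{|t|}\,dt+\frac{\sup|G'|}{t_0},\qquad
\sup_y\PP(|S-y|\le h)\lesssim\Bigl(h+\frac1{t_0}\Bigr)\int_{-t_0}^{t_0}|f|\,dt .
\]
Here $F$ is the c.d.f.\ of $S$, and $G$ is the approximation in the lemma, with Fourier--Stieltjes transform $g$. By (\ref{ode}) and (\ref{decay2}), $|f-g|\lesssim n^{-1}(|t|^3+t^6)e^{-ct^2}$ for $|t|\le c_1\sqrt n$. On the rest of the range, $|f-g|\lesssim e^{-c\sqrt n}$. Hence $\sup|F-G|\lesssim1/t_0$.

Finally, let $A$ and $B$ be the odd and even positions, and let $|\Delta|\le X_A+X_B$. Then
\[
\PP(|S-y|\le|\Delta|)\le\PP(|S-y|\le2X_A)+\PP(|S-y|\le2X_B).
\]
For the first term, condition on the labels in $A$. By Chebyshev's inequality, the requirement of Step 2 fails with probability $O(1/n)$. When it holds, (\ref{decay2}) and the concentration inequality bound the conditional probability by $C(X_A+1/t_0)$. The second term is symmetric. Thus $\PP(|S-y|\le|\Delta|)\lesssim\sn\Delta+1/t_0$, which completes the proof of (b).
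\end{proof}

\section{Proofs for Section \ref{sec:bound}}

\subsection{Proof of Proposition \ref{rates}}
(i) By (\ref{scale}), $v(U^{iso})\gtrsim1$, so (\ref{smallt}) gives $\ell_n\lesssim n^{-1/2}$. Also $\mu_6\lesssim\sqrt n$, so that $\sqrt{\mu_6}/n\lesssim n^{-3/4}$.

On $\Omega$ we have $B_0(x),B_1(y)\gtrsim1/n$ and $|d|\ge|B_0(x)-B_1(y)|$. If $B_0(x)$ and $B_1(y)$ differ by more than a factor of two, then
\begin{equation}\label{offdiag}
K\le s^3/d^2\lesssim n^{-3/2}\max\{B_0(x),B_1(y)\}^{-1/2}\lesssim1/n .
\end{equation}
Otherwise we use $K\le s$. Put $\bar F(t):=\sum_w\av{\one\{|Y(w)|\ge t\}}$. In both cases,
\begin{equation}\label{dominate}
\sqrt n\,K\lesssim\min\{B_0(x),B_1(y)\}^{1/2}\le\bar F(\max\{|x|,|y|\})^{1/2}.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\sqrt n\,\rho_n\lesssim\int_0^{Cn^{1/4}}t\bar F(t)^{1/2}dt\lesssim1+\sqrt{\log n}\,\Bigl(\int_0^\infty t^3\bar F(t)\,dt\Bigr)^{1/2}\lesssim\sqrt{\log n}.
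\]
If $\mu_k\le M$ with $k>4$, then (\ref{dominate}) is at most $C(1+|x|+|y|)^{-k/2}$, which is integrable over the plane.

(ii) Let $F_w^\infty$ be the limits. By Fubini's theorem, the set where $F_0^\infty(x)=F_1^\infty(y)\in(0,1)$ has area equal to the sum, over common jump points, of the products of the jumps of the two quantile functions. This area is zero. At almost every other point $\sqrt nK\one_\Omega\to0$, so $\sqrt n\rho_n\to0$ by dominated convergence.

The characteristic function of $U^{iso}$ converges locally uniformly to one with modulus below one for $t\ne0$. For each $\Lambda$ there is thus an $\eta>0$ such that $U^{iso}$ is eventually $(\eta,\Lambda)$-smooth. Hence $\sqrt n\ell_n\to0$.

(iii) Say that (\ref{spacing}) holds for $w=0$. Since $K$ is increasing in $s$ and $s\le h$, we have $K\le h/(1+d^2/h^2)$. The set of $x\in\Omega_0$ for which $F_0(x)$ lies in a given interval of length $h$ has measure $O(h)$. So $\int K\,dx\lesssim h^2$ for each $y$, and $\rho_n\lesssim1/n$.

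The bound on $\ell_n$ uses only Assumption \ref{ass} and the lower bound in (\ref{spacing}). The latter implies that $U^{iso}$ gives mass $O(b+h)$ to any interval of length $b$. Fix a bounded interval with mass at least $3/4$. Let $c_1\le|t|\le b\sqrt n$ and $\vartheta\in\mathbb R$. The points $u$ of the interval for which $tu-\vartheta$ is within $b$ of $2\pi\mathbb Z$ form $O(|t|)$ intervals of length at most $2b/|t|$. Their total mass is $O(b)$, which is at most $1/4$ for a small constant $b$. Hence $|\av{e^{\ii tU^{iso}}}|\le(1+\cos b)/2$. So $U^{iso}$ is $(c,b\sqrt n)$-smooth, and $\ell_n\lesssim1/n$.

(iv) The following statements hold almost surely for large $n$. The standardizing constants converge and $\mu_6$ is bounded. By Chernoff's bound and the Borel--Cantelli lemma, all increments of the uniform empirical quantile function over intervals of length $h$ lie in $[h/2,2h]$. The first claim now follows from (iii).

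In the second case let $F$, with density $f$, be the log-concave marginal, say that of $Y(0)$. The function $f\circ F^{-1}$ is concave and positive on $(0,1)$; see Bobkov and Ledoux (2019). Thus $f$ is bounded, which gives $\ell_n\lesssim1/n$ as in (iii), and $f\gtrsim F(1-F)$. In terms of uniform order statistics $\xi_{(i)}$, the $i$th spacing of $Y(0)$ is at most a constant times
\[
\log\frac{\xi_{(i+1)}}{\xi_{(i)}}+\log\frac{1-\xi_{(i)}}{1-\xi_{(i+1)}} .
\]
The two terms are exponentially distributed with means $1/i$ and $1/(N-i)$. With $b_i:=\frac iN(1-\frac iN)$, the spacings are therefore $O(\log n/(Nb_i))$, uniformly in $i$.

Fix $y\in\Omega_1$, and let $K_i$ be the value of $K$ where $F_0(x)=i/N$. Consider $\sum_iK_i/(Nb_i)$. The terms with $b_i$ within a factor of two of $B_1(y)$ have $s\asymp s_0:=\sqrt{B_1(y)/n}\gtrsim1/N$, and they contribute $O(s_0^2/B_1(y))=O(1/n)$. By (\ref{offdiag}), the others contribute $O(n^{-1}\sum_i(Nb_i)^{-3/2})=O(1/n)$. So $\int K\,dx\lesssim\log n/n$. Since $\Omega_1$ has length $O(\log n)$, the claim follows.\qed

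\subsection{Comparison of Couplings}
Let $\bar y_w$ be the largest value of $Y(w)$, and let $h_w$ be Lipschitz on the convex hull of the values of $Y(w)$. Then $h_w(y)=h_w(\bar y_w)-\int_{\Omega_w}h_w'(x)\one\{y\le x\}\,dx$. For any joint c.d.f.\ $G$ on the product of these hulls, with marginals $G_0,G_1$, it follows that
\begin{multline}\label{hoeff}
\int h_0h_1\,dG=h_0(\bar y_0)h_1(\bar y_1)-h_1(\bar y_1)\int_{\Omega_0}h_0'G_0-h_0(\bar y_0)\int_{\Omega_1}h_1'G_1\\
+\iint_\Omega h_0'(x)h_1'(y)G(x,y)\,dx\,dy .
\end{multline}

Put $\bar Q(u):=1+|Q_0(u)|+|Q_1(u)|$, so that $\int\bar Q^4\lesssim1$ and $\bar Q(1/2)\lesssim1$. We say that $h_w$ has \emph{degree} $k\ge1$ if, for every $u$, we have $|h_w|\lesssim\bar Q(u)^k$ and $|h_w'|\lesssim\bar Q(u)^{k-1}$ between $Q_w(1/2)$ and $Q_w(u)$, the latter almost everywhere. For example, $y^k$ has degree $k$.

\begin{lem}\label{coupling} If the degrees of $h_0$ and $h_1$ sum to three, then
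\[
|\av{h_0(Y(0))h_1(Y(1))}_{iso}-\av{h_0(Y(0))h_1(Y(1))}|\lesssim\sqrt\delta .
\]
Moreover, $U:=Y(0)/p_0+Y(1)/p_1$ satisfies $|\av{e^{\ii tU}}-\av{e^{\ii tU^{iso}}}|\lesssim t^2\delta$.
\end{lem}

\begin{proof}
Let $D:=F_{01}^{iso}-F_{01}\ge0$. By (\ref{hoeff}), the difference between the two averages of any product $h_0h_1$ is $\iint h_0'h_1'D$. In particular $\delta=2q\iint D$. Taking $h_w(y)=e^{\ii ty/p_w}$ proves the second claim. For the first,
\[
\Bigl(\iint h_0'h_1'D\Bigr)^2\le\iint D\cdot\iint(h_0')^2(h_1')^2D .
\]
The last integral is the difference between the two averages of the product of the primitives of $(h_0')^2$ and $(h_1')^2$, taken from the medians. The degrees of these primitives sum to four. Both averages are therefore $O(1)$ by H\"older's inequality.
\end{proof}

\subsection{Linearization of the Variance Bound}
Let $(G_0,G_1)$ stand for either $(\hat F_0,\hat F_1)$ or $(\tilde F_0,\tilde F_1)$. Every atom of $G_w$ is an atom of $F_w$, and each atom of $F_w$ has mass at least $1/N$. Assumption \ref{ass} and the condition on the grid thus give, for every assignment,
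\begin{equation}\label{dom}
dG_w\le C\,dF_w .
\end{equation}
If $h$ has degree $k$, then $|\int h\,d(\tilde F_w-\hat F_w)|\lesssim N^{-1}\max\bar Q^k\le(N^{-1}\int\bar Q^{2k})^{1/2}$. Together with Lemma \ref{mom}, this gives
\begin{equation}\label{lin}
\Bigl\|\int h\,d(G_w-F_w)\Bigr\|_{\mathrm{sp}}\lesssim\sqrt{\mu_{2k}/n}.
\end{equation}

Define $H(x,y):=\one\{F_0(x)<F_1(y)\}$ and
\[
\Gamma_0(x):=\inf\{y:F_1(y)>F_0(x)\},\qquad\Gamma_1(y):=\inf\{x:F_0(x)\ge F_1(y)\}.
\]
On $\Omega$ we have $H=\one\{y\ge\Gamma_0(x)\}=\one\{x<\Gamma_1(y)\}$. The map $\Gamma_w$ sends points strictly between $Q_w(1/2)$ and $Q_w(u)$ to points between $Q_{1-w}(1/2)$ and $Q_{1-w}(u)$. Let
\begin{align*}
\omega_G(x,y)&:=HG_0(x)+(1-H)G_1(y)-\min\{G_0(x),G_1(y)\}\ge0,\\
\Xi(x,y)&:=1+s^{-3}\bigl(|\hat F_0-F_0|(x)+|\hat F_1-F_1|(y)\bigr)^3,\qquad\Theta:=\iint_\Omega K\,\Xi .
\end{align*}
The function $\omega_G$ vanishes off $\Omega$. Lemma \ref{mom} gives $\sn\Xi\lesssim1$ and $\E\,\Xi^4\lesssim1$ at each point of $\Omega$. Hence
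\begin{equation}\label{Theta}
\sn\Theta\lesssim\rho_n .
\end{equation}
A subscript $G$ on $H,d,s,K$ indicates that $G_0,G_1$ replace $F_0,F_1$. We set $K_G=0$ where $G_0(x)$ or $G_1(y)$ is $0$ or $1$.

\begin{lem}\label{linz} (a) On $\Omega$, $\ \omega_G+s|H_G-H|+K_G\lesssim K\,\Xi$.

(b) Let the degrees of $h_0,h_1$ sum to $k$, and let $\chi_w$ be the primitive of $h_w'\cdot(h_{1-w}\circ\Gamma_w)$ that vanishes at $Q_w(1/2)$. Then $\chi_w$ has degree $k$, and
\[
\int h_0h_1\,d\min\{G_0,G_1\}-\av{h_0h_1}_{iso}=\sum_w\int\chi_w\,d(G_w-F_w)-\iint_\Omega h_0'h_1'\,\omega_G .
\]
\end{lem}

\begin{proof}
(a) Put $D:=d_G-d$. Since $s\gtrsim1/N$ on $\Omega$, we have $1+|D/s|^3\lesssim\Xi$. If $H_G=H$, then $\omega_G=0$. Otherwise $|d|\le|D|$ and $\omega_G=|d_G|\le|D|$. The first two terms are thus at most
\[
(s+|D|)\one\{|d|\le|D|\}\le(s+|D|)\frac{s^2+D^2}{s^2+d^2}\lesssim K\,\Xi .
\]
By (\ref{dom}), $s_G\lesssim s$, so $K_G\lesssim s^3/(s^2+d_G^2)$. Finally, $s^2+d^2\le2(s^2+d_G^2)(1+D^2/s^2)$.

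(b) The degree follows from the mapping property of $\Gamma_w$. For the identity, apply (\ref{hoeff}) to both isotone distributions and substitute
\[
\min\{G_0,G_1\}-\min\{F_0,F_1\}=H(G_0-F_0)+(1-H)(G_1-F_1)-\omega_G .
\]
We have $\int_{\Omega_1}h_1'H\,dy=h_1(\bar y_1)-h_1(\Gamma_0(x))$ and $\int_{\Omega_0}h_0'(1-H)\,dx=h_0(\bar y_0)-h_0(\Gamma_1(y))$. The terms that are linear in $G_w-F_w$ therefore add up to $-\int\chi_w'(G_w-F_w)=\int\chi_w\,d(G_w-F_w)$.
\end{proof}

Let $\psi_w$ be the function $\chi_w$ for $h_0(x)=x$ and $h_1(y)=y$, so that $\psi_w'=\Gamma_w$. Define
\[
g_w(y):=(p_w^{-1}-q)y^2+2q\psi_w(y),\qquad L:=Z_0(g_0)+Z_1(g_1),\qquad R:=\iint\omega_{\hat F},
\]
and let $\hat m$ be the sum of the absolute means of $\hat F_0$ and $\hat F_1$. The functions $g_w$ have degree two. By (\ref{var}) and Lemma \ref{linz},
\begin{equation}\label{sig2}
\hat\sigma^2=1+L-2qR+O(\hat m^2),\qquad0\le R\lesssim\Theta .
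\end{equation}
By (\ref{dom}), the variables $\hat\sigma$, $L$ and $\hat m$ are bounded, and hence so is $R$. Since $|\sqrt{1+y}-1-y/2|\le y^2/2$ for $y\ge-1$,
\begin{equation}\label{sig}
\hat\sigma=1+L/2-qR+O(L^2+R^2+\hat m^2),\qquad\sn{\hat\sigma-1-L/2}\lesssim\rho_n+1/n .
\end{equation}

\section{Proofs for Section \ref{sec:theory}}

Let $\mathcal A:=\{\hat\sigma\ge c_0,\ \tilde\sigma\ge c_0\}$ for a small constant $c_0$. The first two moments of $\hat F_w$ are unbiased with variance $O(1/n)$, and those of $\tilde F_w$ differ from them by $O(n^{-1/2})$. By (\ref{scale}) and Chebyshev's inequality, $\PP(\mathcal A^c)\lesssim1/n$. On $\mathcal A$, (\ref{dom}) shows that $\tilde\sigma\asymp1$ and that the empirical population satisfies Assumption \ref{ass} with a larger constant $M$.

With $b_{ww'}:=(2w-1)(p_w^{-1}\one\{w=w'\}-q)$, the coefficients of $P$ are
\begin{equation}\label{coef}
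\lambda:=\sum_{w,w'}b_{ww'}\av{Y(w)\,g_{w'}(Y(w'))}_{iso},\qquad\gamma:=\gamma(Y(0),Y(1))\ \text{ under }F_{01}^{iso}.
\end{equation}

\subsection{Proof of Theorem \ref{rand}}
We prove a stronger statement. For every function $\Delta$ of the labels,
\begin{equation}\label{randplus}
\Bigl|\PP(T\le x+\Delta)-\Phi\Bigl(\frac x{\sqrt{1-\delta}}\Bigr)-\frac{P(x)\phi(x)}{\sqrt n}\Bigr|\lesssim\sn\Delta+\rho_n+\ell_n+\sqrt{\delta\ell_n},
\end{equation}
and the same holds for $\PP(T<x+\Delta)$.

Let $S_x:=\sqrt n(\hat\tau-\tau)-xL/2$. This is the linear statistic $S(a)$ with
\[
a_w=Y(w)-(2w-1)\frac{x\,g_w(Y(w))}{2\sqrt n}.
\]
On $\mathcal A$, the event $T\le x+\Delta$ is the event $S_x\le x+\Delta'$, where $\Delta':=\Delta\hat\sigma+x(\hat\sigma-1-L/2)$. By (\ref{sig}), $\sn{\Delta'}\lesssim\sn\Delta+\rho_n+1/n$.

Let $\lambda',\gamma'$ be defined as in (\ref{coef}), but under the true coupling. Lemma \ref{coupling} gives $|\lambda'-\lambda|+|\gamma'-\gamma|\lesssim\sqrt\delta$. Since $\av{g_w^2}\lesssim1$ and $|g_w|\lesssim\sqrt n$, we have $\av{a_w^4}\lesssim1$. Using (\ref{covZ}), we also have
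\begin{equation}\label{cumul}
V=1-\delta-x\lambda'/\sqrt n+O(1/n),\qquad\gamma(a)=\gamma'+O(n^{-1/2}).
\end{equation}
Further, $v(U(a))=v(U^{iso})+O(\delta+n^{-1/2})$. So $V\gtrsim1$ and $v(U(a))\gtrsim1$ if $\delta_0$ is small.

It remains to check smoothness. Choose $(\eta,\Lambda)$ such that $U^{iso}$ is $(\eta,\Lambda)$-smooth and
\begin{equation}\label{choice}
\Lambda\le\eta\sqrt n,\qquad\frac1{\Lambda\sqrt n}+\frac1{\eta n}\le4\ell_n .
\end{equation}
This is possible because lowering $\Lambda$ to $\eta\sqrt n$ at most doubles the sum. As $\ell_n\lesssim n^{-1/2}$, we have $\eta\gtrsim n^{-1/2}$. With $U$ as in Lemma \ref{coupling}, $\av{(U(a)-U)^2}\lesssim1/n$, and so
\[
v(e^{\ii tU(a)})\ge\tfrac12v(e^{\ii tU})-Ct^2/n\ge\tfrac12v(e^{\ii tU^{iso}})-Ct^2(\delta+1/n).
\]
It follows that $U(a)$ is $(c\eta,\Lambda')$-smooth for $\Lambda':=c\min\{\Lambda,\sqrt{\eta/\delta}\}$. By (\ref{choice}), $1/(\Lambda'\sqrt n)\lesssim\ell_n+\sqrt{\delta\ell_n}$.

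Apply Lemma \ref{linear}(b) and insert (\ref{cumul}). In the terms of order $n^{-1/2}$, replace $(\delta,\lambda',\gamma')$ by $(0,\lambda,\gamma)$. This costs $O(\sqrt{\delta/n})$, and $\sqrt{\delta/n}\le\sqrt{\delta\ell_n}$. We obtain (\ref{randplus}).\qed

\subsection{Proof of Theorem \ref{boot}}
Again we prove a stronger statement. With $z=z_\beta$,
\begin{equation}\label{bootplus}
\sn{(\hat c(\beta)-z+n^{-1/2}P(z))\one_{\mathcal A}}\lesssim r_n .
\end{equation}
We work on $\mathcal A$. Theorem \ref{rand} applies to the empirical population, whose variance gap is zero. By Proposition \ref{rates}(i), $\tilde\rho_n+\tilde\ell_n\to0$ uniformly. We can thus invert the expansion to obtain
\[
\hat c(\beta)=z-n^{-1/2}\tilde P(z)+O(\tilde\rho_n+\tilde\ell_n).
\]
It suffices to bound the split norms of $\tilde\rho_n$, $\tilde\ell_n$ and $n^{-1/2}(|\tilde\lambda-\lambda|+|\tilde\gamma-\gamma|)$, each multiplied by $\one_{\mathcal A}$, by $Cr_n$.

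\emph{The term $\tilde\rho_n$.} Lemma \ref{linz}(a) gives $\tilde\rho_n\lesssim\Theta$, and (\ref{Theta}) applies.

\emph{The term $\tilde\ell_n$.} Let $W:=\sum_w\int|\tilde F_w-F_w|=\sum_w\int|\tilde Q_w-Q_w|$. By Lemma \ref{mom},
\[
\sn W\lesssim n^{-1/2}\sum_w\int B_w^{1/2}+n^{-3/4}\lesssim n^{-1/2}.
\]
The characteristic functions of $\tilde\sigma\tilde U^{iso}$ and $U^{iso}$ differ by $O(|t|W)$. With $(\eta,\Lambda)$ from (\ref{choice}), $\tilde U^{iso}$ is therefore $(c\eta,\,c\min\{\Lambda,\eta/W\})$-smooth. Hence $\tilde\ell_n\lesssim\ell_n+W/(\eta\sqrt n)$, and the right side has split norm $O(\ell_n)$.

\emph{The coefficients.} Let $\tilde m_w$ be the mean of $\tilde F_w$, and $\tilde m:=|\tilde m_0|+|\tilde m_1|$. Undoing the standardization of the empirical population in (\ref{coef}) gives
\[
\tilde\sigma^3\tilde\lambda=\sum_{w,w'}b_{ww'}\cov_{\tilde F_{01}}\bigl(Y(w),\tilde g_{w'}(Y(w'))\bigr),
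\]
where
\[
\tilde g_w(y):=(p_w^{-1}-q)(y-\tilde m_w)^2+2q(\tilde\psi_w(y)-\tilde m_{1-w}y),\qquad\tilde\psi_w'=\tilde\Gamma_w .
\]
We compare this with $\lambda$ in three steps.

First replace $\tilde\psi_{w'}$ by $\psi_{w'}$. For $w'=0$, the change in the covariance is $2q$ times
\[
\int_{\tilde\Omega_0}(\tilde\Gamma_0-\Gamma_0)(x)\,\cov_{\tilde F_{01}}\bigl(Y(w),\one\{Y(0)>x\}\bigr)\,dx .
\]
By (\ref{dom}), the covariance in the integrand is $O(B_0(x)^{1/2})$, and $B_0(x)^{1/2}\le\sqrt n\,s(x,y)$ for every $y$. Also $|\tilde\Gamma_0-\Gamma_0|(x)=\int_{\Omega_1}|H_{\tilde F}-H|\,dy$. By Lemma \ref{linz}(a), the change is $O(\sqrt n\,\Theta)$. The case $w'=1$ is symmetric.

Next drop the centering and the factor $\tilde\sigma^3$. By (\ref{dom}), this costs $O(\tilde m+|\tilde\sigma^2-1|)$. By (\ref{lin}) and the analog of (\ref{sig2}) for $\tilde\sigma$, this has split norm $O(n^{-1/2}+\rho_n)$.

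What remains is a bounded linear combination of differences $\int h\,d\tilde F_{01}-\av h_{iso}$. Each $h$ is nonrandom. It is either a function of degree three of one outcome, or a product $h_0h_1$ with degrees summing to three, in which case $|h_0'h_1'|\lesssim n^{1/4}$. By Lemma \ref{linz} and (\ref{lin}), each difference has split norm $O(\sqrt{\mu_6/n}+n^{1/4}\rho_n)$.

The last two steps also apply to $\tilde\gamma-\gamma$. Altogether,
\[
n^{-1/2}\sn{(|\tilde\lambda-\lambda|+|\tilde\gamma-\gamma|)\one_{\mathcal A}}\lesssim\rho_n+\sqrt{\mu_6}/n,
\]
which proves (\ref{bootplus}).\qed

\subsection{Proof of Theorem \ref{cover} and Corollary \ref{uniform}}
Suppose first that $\delta\le\delta_0$. For $\beta\in\{\alpha,1-\alpha\}$, apply (\ref{randplus}) with $x=z_\beta-n^{-1/2}P(z_\beta)$ and $\Delta=(\hat c(\beta)-x)\one_{\mathcal A}$. By (\ref{bootplus}), $\sn\Delta\lesssim r_n$. Taylor's theorem gives
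\[
\Phi\Bigl(\frac x{\sqrt{1-\delta}}\Bigr)+\frac{P(x)\phi(x)}{\sqrt n}=\Phi\Bigl(\frac{z_\beta}{\sqrt{1-\delta}}\Bigr)+O\Bigl(\frac\delta{\sqrt n}+\frac1n\Bigr),
\]
and (\ref{precise}) follows. Since $z_{1-\alpha}>0$, we have $\Phi(z_{1-\alpha}/\sqrt{1-\delta})-(1-\alpha)\asymp\delta$. The inequality $\sqrt{\delta r_n}\le b\delta+r_n/b$, with $b$ a small constant, now gives (\ref{onesided}).

For $\delta>\delta_0$ the upper bound in (\ref{onesided}) is trivial. For the lower bound, take any sequence of such populations and levels with $n\to\infty$. Pass to a subsequence on which the level converges and $\delta\to\delta_\infty\ge\delta_0$. By Lemma \ref{linear}(a), $\sqrt n(\hat\tau-\tau)$ converges in law to $N(0,1-\delta_\infty)$, which may be degenerate. By (\ref{sig}) and Theorem \ref{boot}, $\hat\sigma\to1$ and $\hat c(\beta)-z_\beta\to0$ in probability. Hence $\Pi\ge\Phi(z_{1-\alpha}/\sqrt{1-\delta_0})-o(1)$ uniformly. As $\delta\le1$, this gives $\Pi\ge1-\alpha+c\delta$ for large $n$.

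The events $T>\hat c(1-\alpha/2)$ and $T<\hat c(\alpha/2)$ are disjoint, and on $\mathcal A$ their union is $\{\tau\notin CI(1-\alpha)\}$. Adding the two one-sided bounds gives (\ref{main}). The corollary follows from the lower bound for every coupling and the upper bound for the isotone coupling.\qed

\subsection{Proof of Theorem \ref{sharp}}
In this proof constants depend only on $\alpha$, and $\|\cdot\|_k$ is the $L^k$ norm. We take $J_0$ large, which also makes $n$ large. The first step is to isolate the effect of $R$ on the distribution of $T$.

\begin{lem}\label{shift} Let $n=N$, $n_0=n_1$ and $J_0\le J\le\frac18\log_2n$. Consider an isotone population with $\sigma\asymp1$ and $\mu_4\lesssim1$. Suppose that $R=R_g+R^\circ$, where $\|R^\circ\|_4\lesssim n^{-3/4}$. Suppose also that $R_g$ and a variable $\Delta$ depend only on the labels in a set $A$ of at most $2^{-J}n$ units, and that $\|R_g\|_4+\|\Delta\|_4\lesssim\sqrt{J/n}$. Then for bounded $x$,
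\[
\PP(T\le x+\Delta)=\Phi(x)+\phi(x)\,\E(\Delta-xR_g/\sigma^2)+O(n^{-1/2}).
\]
\end{lem}

\begin{proof}
Standardize, and put $\Delta_1:=\Delta-xR_g$. By (\ref{sig}), on $\mathcal A$ the event is $S_x\le x+\Delta_1+\Delta_2$, where
\[
\Delta_2=\Delta(\hat\sigma-1)-xR^\circ+O(L^2+R^2+\hat m^2).
\]
We have $\|\Delta_2\|_2\lesssim n^{-3/4}$, so $\PP(|\Delta_2|>n^{-1/2})\lesssim n^{-1/2}$.

Given the labels in $A$, $S_x$ is a constant plus $n^{-1/2}$ times the sum of $U(a)$ over a simple random sample from $A^c$. Let $S_A$ and $V_A$ be its conditional mean and variance. The sample has size $n/2+O(2^{-J}n)$. Since fourth moments are bounded, $v_{A^c}(U(a))=v(U(a))+O(2^{-J/2})$. Hence $V_A=1+O(2^{-J/2})$ and $\E S_A^2=\var S_x-\E V_A\lesssim2^{-J/2}$.

Apply Lemma \ref{linear}(b) to the units in $A^c$, with $(\eta,\Lambda)=(c_1,c_1)$. It shows that the conditional c.d.f.\ of $S_x$ is $\Phi((y-S_A)/\sqrt{V_A})+O(n^{-1/2})$, uniformly in $y$. By the mean value theorem,
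\begin{multline*}
\PP(S_x\le x+\Delta_1\pm n^{-1/2})-\PP(S_x\le x)\\
=\phi(x)\E\Delta_1+O\bigl(\E[|\Delta_1|(|S_A|+|V_A-1|+|\Delta_1|)]+n^{-1/2}\bigr).
\end{multline*}
The error is $O(2^{-J/4}\sqrt{J/n}+J/n+n^{-1/2})=O(n^{-1/2})$. Finally, $\PP(S_x\le x)=\Phi(x)+O(n^{-1/2})$, again by Lemma \ref{linear}(b).
\end{proof}

\emph{The population.} Consider (\ref{example}) without standardizing. The $l_j$ grow geometrically, so $\av{y^4}\lesssim1+\sum_j2^{-j}l_j^4=2$. Also $v(y)\gtrsim1$. Thus $\sigma\asymp1$ and $\mu_4\lesssim1$, with absolute constants. The range of the outcomes is $O(n^{1/16})$, and $\tilde F_w=\hat F_w$.

On the gap $\mathcal G_j:=[y_{n-k_j},\,y_{n-k_j}+l_j)$ we have $F_0=F_1=1-k_j/n$. The rest of $\Omega_w$ consists of one interval of length $1/n$ for each value $i/n$ of $F_w$. Let $\Omega^\circ:=\Omega\setminus\bigcup_j\mathcal G_j^2$. Then
\begin{equation}\label{exK}
\sum_j\iint_{\mathcal G_j^2}K=\sum_j\iint_{\mathcal G_j^2}s\asymp\sum_jl_j^2\sqrt{2^{-j}/n}=\sqrt{J/n},\qquad\iint_{\Omega^\circ}K\lesssim n^{-7/8}.
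\end{equation}
For the second bound, use $K\le n^{-1/2}/(1+nd^2)$. It shows that the integral of $K$ in one variable, over the complement of the gaps, is $O(1/n)$. On $\mathcal G_j\times\mathcal G_{j'}$ with $j<j'$ we have $|d|\gtrsim2^{-j}$ and $s^2\lesssim2^{-j}/n$, so $K\lesssim1/n$. These rectangles have total area $O(n^{1/8})$.

Let $R_g$ and $R^\circ$ be the integrals of $\omega_{\hat F}$ over $\bigcup_j\mathcal G_j^2$ and over $\Omega^\circ$. By Lemma \ref{linz}(a) and (\ref{exK}), they satisfy the conditions of Lemma \ref{shift}, with $A$ the top $k_{J+1}$ units.

\emph{The empirical population.} The variable $\Theta^\circ:=\iint_{\Omega^\circ}K\,\Xi$ has $\|\Theta^\circ\|_4\lesssim n^{-7/8}$. So the event $\mathcal A\cap\{\Theta^\circ\le n^{-3/4}\}$ has probability $1-O(n^{-1/2})$. On this event, Lemma \ref{shift} also applies to the empirical population, with the corresponding decomposition $R^*=R_g^*+R^{\circ*}$. Indeed, $\iint_{\Omega^\circ}K_{\hat F}\lesssim\Theta^\circ$ by Lemma \ref{linz}(a), and $K_{\hat F}\lesssim s$ by (\ref{dom}). Moreover, $R_g^*$ depends only on the labels of the top $2k_{J+1}$ units of the empirical population.

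Let $\hat R:=\E^*R_g^*$, where $\E^*$ is the expectation given the data. Then $0\le\hat R\lesssim\sqrt{J/n}$. Also, $\hat R$ is determined by the values of $\hat F_0,\hat F_1$ on the gaps, and hence by the labels in $A$. Inverting the expansion of Lemma \ref{shift} gives
\[
\hat c(\beta)=z_\beta+z_\beta\hat R/\hat\sigma^2+O(n^{-1/2}).
\]
Since $\|\hat R(\hat\sigma^2-\sigma^2)\|_2\lesssim J/n$, we may replace $\hat\sigma$ by $\sigma$ outside a further event of probability $O(n^{-1/2})$. Now apply Lemma \ref{shift} to the true population, with $\Delta=z_\beta\hat R/\sigma^2$ and $x=z_\beta\pm Cn^{-1/2}$. For $z=z_{1-\alpha/2}$ we obtain
\begin{equation}\label{deficit}
\PP(\tau\in CI(1-\alpha))=1-\alpha-2z\phi(z)\sigma^{-2}\,\E(R_g-\hat R)+O(n^{-1/2}).
\end{equation}

\emph{The bootstrap removes only part of the bias.} Let $D_j$ and $D_j+D_j^*$ be the values of $\hat F_0-\hat F_1$ and $\hat F_0^*-\hat F_1^*$ on $\mathcal G_j$. Empirical c.d.f.s are unbiased, and $\min\{a,b\}=(a+b-|a-b|)/2$. Therefore
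\[
\E R_g=\frac12\sum_jl_j^2\,\E|D_j|,\qquad\E\hat R=\frac12\sum_jl_j^2\bigl(\E|D_j+D_j^*|-\E|D_j|\bigr).
\]
Apply (\ref{var}) to indicator outcomes. With all c.d.f.s evaluated on $\mathcal G_j$,
\[
s_j^2:=\E D_j^2=\frac{4F_0(1-F_0)}{n-1},\qquad\E^*(D_j^*)^2\le\frac2{n-1}\sum_w\hat F_w(1-\hat F_w).
\]
By concavity, $\E(D_j^*)^2\le s_j^2$. Since $\E^*D_j^*=0$, it follows that $\E|D_j+D_j^*|\le\sqrt2\,s_j$.

On the other hand, $D_j$ is an affine function of a hypergeometric variable whose variance is of order $k_j\ge n^{3/4}-1$. So $D_j/s_j$ is asymptotically standard normal (H\'ajek, 1960), uniformly in $j$ and $J$. As $\sqrt{2/\pi}>3/4$, we have $\E|D_j|\ge\frac34s_j$ for large $n$. Thus
\[
\E(R_g-\hat R)\ge\frac12\Bigl(\frac32-\sqrt2\Bigr)\sum_jl_j^2s_j\gtrsim\sqrt{J/n}.
\]
For large $J_0$ this dominates the remainder in (\ref{deficit}), which proves the inequality in the theorem. The last statement follows by taking $J=\lfloor\frac18\log_2n\rfloor$ and comparing with Corollary \ref{uniform}.\qed

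\end{document}
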